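# Locked to the Sun: A Devil's Staircase in Carbon Footprint Optimized E-Truck Transportation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the minimum carbon footprint of an e-truck depends on its deadline when carbon intensity follows a daily cycle. We study a long uniform corridor with speed limits, constant-power chargers, and an intensity symmetric about noon. Although all inputs are smooth, the footprint per leg has a corner at *every* rational number of days per leg. Optimal timetables thus lock to the sun, and the optimal pace is a devil's staircase in the price of time. This holds under explicit conditions that allow a ±45% daily swing for a representative truck. For weak swings, we prove that (i) away from finitely many paces, the unlocked prices have Hausdorff dimension zero, and (ii) the rescaled period of the optimal timetable has the limiting density $x^2/(\zeta(2)\sinh^2x)$, whatever the truck and the intensity profile. We also show that the stage-wise Lagrangian dual used for this problem has a gap linear in the number of stops, while a single deadline multiplier has a bounded gap.

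## 1 Introduction

The climate benefit of an electric truck depends on when it charges. Su, Lin, and Chen [1] formalized this as *carbon footprint optimization* (CFO), in which path, speed, and charging are planned jointly under a deadline. Their simulations, averaged over many trips, show savings that grow steadily as the deadline is relaxed.

In this paper, we ask what this trade-off looks like on one long route. Does an optimal truck adjust its pace smoothly to the value of time, or does it synchronize with the sun? Two difficulties arise.

*Coupled clock and battery.* Charging takes time, so buying more energy at one stop changes the intensity met at all later stops.

*Non-convex objective.* The intensity is periodic. Convex relaxations average over times of day and can erase the effect in question.

We make the following **contributions**.

▷ We eliminate the state of charge (SoC) exactly, by timing each stop at the moment the battery is half full. The result is a one-dimensional chain whose cost has a concave kink at noon.

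▷ We prove that every rational pace is optimal for a whole interval of prices of time (Theorem 4).

▷ For weak daily swings, we prove that these intervals cover almost all prices away from finitely many paces (Theorem 5). We also find their asymptotic widths and a universal law for the period (Theorem 6).

▷ We show that the posterior bound of [1] stays of order $N$ on an $N$-leg corridor even at an optimal solution, and that pricing only the deadline reduces the gap to $O(1)$ (Theorem 8).

## 2 Related Work

**Carbon Footprint Optimization.** CFO is NP-hard and has a dual-subgradient algorithm with a posterior bound [1]; see also [3]. A bi-criteria approximation scheme is given in [2]. The choice between filling up and buying just enough goes back to the gas station problem [4]. Synchronizing charging with mandatory rests is studied in [5]. To our knowledge, no earlier work determines the shape of the carbon–deadline trade-off.

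**Aubry–Mather Theory.** Our chain is of Frenkel–Kontorova type. The ordering and crossing arguments we use are due to Aubry and Le Daeron [6]. For twist maps, Mather [7] showed that the minimal average action has a corner at a rational unless its periodic minimizers fill an invariant curve. That ground states avoid concave cusps is also known [9]. Theorem 4 adapts these ideas to hard speed limits.

**Complete Staircases.** Aubry [8] solved the piecewise parabolic chain exactly and found a complete staircase; see also [10]. For that chain, our width formula is the weak-coupling limit of his solution. Shi and Xue [11] recently proved completeness and dimension zero for smooth twist maps, *assuming* uniform hyperbolicity. They also proved incompleteness when KAM circles occur for a positive-measure set of rotation numbers. Our cost is not parabolic, need not be convex between its kinks, and is arbitrarily close to an integrable one. We assume no hyperbolicity.

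## 3 Problem Formulation

### 3.1 System Model

**Corridor and Charging.** We specialize the model of [1] and measure time in days. Stations $0,\dots,N$ are joined by identical legs. Driving a leg in time $t\in[t^{lb},t^{ub}]$, where $0<t^{lb}<t^{ub}$, uses energy $c(t)$. At each intermediate station, the truck spends a fixed overhead $t_w\ge0$ and then charges at constant power $r$. The usable capacity is $B$. The truck leaves full at time $0$ and must arrive by time $T$.

A leg together with its recharge takes $\Delta=t+t_w+c(t)/r$. Under (A1) below, $\Delta$ increases with $t$ over an interval $[\Delta_-,\Delta_+]\subset(0,1)$, whose interior we call $I$. We write $E(\Delta)=c(t)$ and $s(\Delta)=t+t_w$. Then
$$s'=\frac1{1+c'/r}>1,\qquad E'=c's'=r(1-s'),\qquad E''=c''s'^3>0.$$

**Carbon Intensity.** All stations have intensity $\pi(\tau)$, with noon at the integers. A session $[\tau,\tau']$ emits $r\int_\tau^{\tau'}\pi$. We denote the minimum footprint by $\mathrm{OPT}(N,T)$ and assume the following.

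- **(A1)** $c$ is $C^2$, $-r<c'<0<c''$, $B/2<c<B$, and $t^{ub}+t_w+B/r<1$.
- **(A2)** $\pi$ is positive, $C^2$, 1-periodic, even, and strictly increasing on $[0,\frac12]$.
- **(A3)** $\max|\pi'|/\pi<\min c''/|c'|$ and $\pi_{\min}|E'(\Delta_-)|-\pi_{\max}|E'(\Delta_+)|>B\max|\pi'|$.

By (A1), no station can be skipped. Condition (A3) limits how fast the intensity changes; we check it on an example in Sec. 5.

### 3.2 The Carbon–Deadline Function

**The Half-Charge Clock.** Since $c>B/2$, the truck reaches each intermediate station less than half full and leaves it more than half full. Let $x_n$ be the moment the SoC equals $B/2$ at station $n$.

A *timetable* is a sequence $(x_n)$ whose *legs* $(x_n,x_{n+1})$ have durations $\Delta_n\in[\Delta_-,\Delta_+]$. For a leg $(x,y)$, put
$$\Delta=y-x,\qquad m=\frac{x+y}2,\qquad \rho=\frac{B-E(\Delta)}{2r},\qquad G_s(\xi)=\int_{\xi-s/2}^{\xi+s/2}\pi .$$
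Let $\|m\|$ be the distance from $m$ to $\mathbb Z$.

**Lemma 1.** *Given the timetable, the charging decisions of different legs are independent. The least footprint of a leg is*
$$h(x,y)=r\int_x^y\pi-r\,G_{s(\Delta)}\big(\min\{\|m\|+\rho,\tfrac12\}\big).\tag{1}$$
*Moreover:*

*(i) $h$ is $C^1$ on each cell $k\le m\le k+1$, $k\in\mathbb Z$, and has a strictly concave kink along each line $m=k$.*

*(ii) $\partial_1h(x,\cdot)$ is strictly decreasing. Hence if $x\le x'$, $y\le y'$, and $(x,y')$ and $(x',y)$ are legs, then so are $(x,y)$ and $(x',y')$, and*
$$h(x,y)+h(x',y')\le h(x,y')+h(x',y).\tag{2}$$

*(iii) There is $\delta_0>0$ such that, if adjacent legs have durations within $\delta_0$ of opposite limits, slightly moving their common point to equalize them lowers the cost.*

The proof is in Appendix A.1.

**Periodic Timetables.** A timetable has *type* $(p,q)$ if $x_{n+q}=x_n+p$ for all $n$. It makes $q$ stops every $p$ days, at *pace* $p/q$. For $p/q\in I$, let $W(p,q)$ be the least cost per period.

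**Lemma 2.** *For coprime $p,q$ and $k\ge1$, we have $W(kp,kq)=kW(p,q)$. Some minimizer has the form $x_n=X_{np}$, with $X$ nondecreasing and $X_{j+q}=X_j+1$.*

We call such a minimizer *ordered*. It satisfies
$$|x_{n+k}-x_n-kp/q|\le1\quad\text{for all }n,k.\tag{3}$$

**Proposition 3.** *The function $\bar F(p/q)=W(p,q)/q$ extends to a convex function on $I$. Call $\omega\in I$ binding if $\bar F'_-(\omega)\le0$. For binding $\omega$,*
$$\mathrm{OPT}(N,\omega N)=N\bar F(\omega)+O(1).$$

Both proofs are in Appendix A.2. Jensen's inequality gives $\bar F\ge\pi_{\min}E$. Averaging a uniform schedule over its start time gives $\bar F\le E\int_0^1\pi$.

### 3.3 Remark on Novelty

Formula (1) says that the truck moves its driving period as far from noon as the battery allows. If a leg is centered just before noon, the truck buys just enough and leaves early. If it is centered just after noon, the truck fills up and leaves late. This switch creates the kink. The kink comes from charging planning, not from the data, and it is present however weak the sun is.

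## 4 Locking and Its Consequences

### 4.1 Every Rational Pace Is Locked

Suppose time is priced at $\lambda$ units of carbon per day. The optimal pace $\omega(\lambda)$ minimizes $\bar F(\omega)+\lambda\omega$. The *plateau* of $p/q$ is the interval $[-\bar F'_+(p/q),-\bar F'_-(p/q)]$ of prices at which $p/q$ is optimal.

**Theorem 4.** *Under (A1)–(A3), every rational $p/q\in I$ has a plateau of positive length. If $\lambda\ge0$ lies in its interior, then every trip minimizing footprint plus $\lambda$ times arrival time satisfies $|x_n-np/q|\le C$, with $C$ independent of $n$ and $N$.*

The proof is in Appendix A.3. In particular, $\bar F$ is strictly convex. So $\omega(\lambda)$ is continuous and monotone, with a flat step at every rational: a devil's staircase.

### 4.2 The Weak-Sun Limit

Let $\pi=1+\varepsilon g$, where $g$ is $C^2$, 1-periodic, even, and strictly increasing on $[0,\frac12]$. Then (A2) and (A3) hold for small $\varepsilon>0$. One might expect the plateaus to occupy a vanishing share of prices as $\varepsilon\to0$. The opposite is true.

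**Theorem 5.** *There is $q_0$, depending only on $g$ and the corridor and truck parameters, with the following property. Let $J\subset I$ be a compact interval containing no fraction of denominator at most $q_0$. For all small $\varepsilon>0$, the set $\{\lambda:\omega(\lambda)\in J\setminus\mathbb Q\}$ has Hausdorff dimension zero.*

To describe the plateaus, define
$$\kappa(\omega)=2r\big[g(\tfrac s2+\rho)-g(\tfrac s2-\rho)\big]>0,\qquad \gamma(\omega)=\sqrt{\varepsilon\kappa(\omega)/E''(\omega)},$$
with $s$ and $\rho$ evaluated at $\Delta=\omega$. The *parents* of a reduced fraction $P/Q$ are the fractions $p/q<p'/q'$ with $p'q-pq'=1$, $P=p+p'$, and $Q=q+q'$.

**Theorem 6.** *(a) Let $\varepsilon\to0$, let $P/Q$ tend to an irrational $\omega\in I$, and let $q\sqrt\varepsilon$ and $q'\sqrt\varepsilon$ stay in a compact subset of $(0,\infty)$. Then the plateau of $P/Q$ has length*
$$(1+o(1))\,\frac{E''(\omega)\,\gamma^3Q}{8\sinh^2(\gamma Q/2)}.\tag{4}$$

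*(b) Let $\lambda$ be uniformly distributed on a compact interval $\Lambda\subset(|E'(\Delta_+)|,|E'(\Delta_-)|)$ of positive length. Let $Q$ be the denominator of $\omega(\lambda)$, with $Q=\infty$ if $\omega(\lambda)$ is irrational. As $\varepsilon\to0$, the variable $\gamma(\omega(\lambda))Q/2$ converges in distribution to the law with density*
$$\frac{x^2}{\zeta(2)\sinh^2x},\qquad x>0.$$

The proofs are in Appendices A.4 and A.5. Part (b) excludes no paces. The truck is locked with probability tending to one, and its optimal timetable repeats after order $\varepsilon^{-1/2}$ stops.

The model of [1] also lets the truck wait for cleaner electricity. In this regime, waiting changes nothing.

**Proposition 7.** *For compact $J\subset I$ and small $\varepsilon$, we have $\mathrm{OPT}(N,\omega N)=N\bar F(\omega)+O(1)$ for $\omega\in J$, even if arbitrary waiting is allowed before each session.*

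The proof is in Appendix A.6.

### 4.3 Duality Gap

The formulation in [1] gives stop $i$ an arrival time $\tau_i\in[0,T]$ and an arrival SoC $\beta_i\in[0,B]$. Let $e_i$ be the energy bought there. On our corridor, the stage constraints are
$$t_i+t_w+e_{i-1}/r\le\tau_i-\tau_{i-1},\qquad c(t_i)+\beta_i\le\beta_{i-1}+e_{i-1},$$
with no overhead or charging at the origin. Let $D_{\rm stage}$ be the best Lagrangian bound obtained by relaxing them all, as in [1]. Let $D_{\rm deadline}$ be the best bound obtained by relaxing only the deadline in the model of Sec. 3.1.

**Theorem 8.** *Under (A1)–(A3), for binding $\omega$ and $T=\omega N$,*
$$\mathrm{OPT}-D_{\rm stage}=\Theta(N),\qquad \mathrm{OPT}-D_{\rm deadline}=O(1).$$
*The first statement also holds if arbitrary waiting is allowed.*

The proof is in Appendix A.7. The posterior bound of [1] is a solution's footprint minus a stage-wise dual value. It therefore remains a constant fraction of the footprint, even when that solution is optimal.

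## 5 A Numerical Example

Take 300-mile legs driven at 40–75 mph, with $c(t)=400+8000/t^2$ kWh for $t\in[4,7.5]$ hours. Let $B=1000$ kWh, $r=1000$ kW, and $t_w=15$ minutes. Let $\pi$ be a sinusoid of mean 1 and positive amplitude at most $0.45$.

Conditions (A1) and (A2) are immediate. In hourly units, $|\pi'|\le0.118$, so $|\pi'|/\pi\le0.215<0.4\le c''/|c'|$. Also $|E'(\Delta_-)|>333.3$ and $|E'(\Delta_+)|<39.5$, and
$$0.55\cdot333.3-1.45\cdot39.5>126>118.$$
Thus (A3) holds. Paces range from 5.15 to about 8.29 hours per leg. The corners include four stops a day, seven stops in two days, and three stops a day. For amplitudes up to $0.39$, the bounds after Proposition 3 also show that an initial interval of paces is binding.

## 6 Discussion

**Scope.** Our results concern long uniform corridors and charging in the constant-power range. They do not cover regional differences in intensity or tapered charging. Theorem 6 is asymptotic, and we do not claim that it is accurate at realistic amplitudes.

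**Open Cases.** Theorem 4 covers large swings and all rational paces. We have not proved that the plateaus have full measure for large swings, or near the finitely many paces excluded in Theorem 5.

## 7 Conclusion

On a uniform corridor, the freedom to choose how much to charge locks an optimal e-truck to the daily cycle at every rational pace. As the cycle weakens, the locking persists and the period grows according to a universal law. A single price of time captures the optimum up to a constant, whereas stage-wise prices lose a constant per stop.

## A Appendix

Below, $C$ and $\eta$ denote positive constants that may change between occurrences, and $m_n$ is the midpoint of leg $n$.

### A.1 Proof of Lemma 1

Between $x$ and $y$, the truck buys some amount $z$, pauses charging for time $s$, and buys $E-z$. The SoC constraints say exactly that both amounts are at most $B/2$. Hence the center of the pause ranges over $[m-\rho,m+\rho]$, independently of other legs.

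The function $G_s$ is even and periodic. For $0<s<1$ and $0<\xi<\frac12$, we have $\|\xi+s/2\|>\|\xi-s/2\|$, so $G_s'(\xi)>0$. This gives (1). Since $G_s'(\frac12)=0$ and $G'_s(\rho)>0$, it also gives (i).

Let $[d,d']$ be the optimal pause and let $\pi^*=\max\{\pi(d),\pi(d')\}$. In each of the three cases below, differentiation gives
$$\partial_1h=r(\pi(d)-\pi(x))-\pi^*E',\qquad\partial_2h=r(\pi(y)-\pi(d'))+\pi^*E'.\tag{5}$$

| Case | Pause | $\partial_2\partial_1h$ |
|---|---|---|
| Leave full | $d=x+B/(2r)$ | $-\pi'(d')s'E'-\pi(d')E''$ |
| Arrive empty | $d'=y-B/(2r)$ | $\pi'(d)s'E'-\pi(d)E''$ |
| Centered at midnight | $d\equiv(1-s)/2 \pmod 1$ | $-r\pi'(d)s'^2/2-\pi(d)E''$ |

The first two mixed derivatives are negative because $|\pi'|\,|c'|s'^2<\pi c''s'^3$. The third is negative because $\pi'(d)\ge0$. As $y$ increases across a kink, $\partial_1h$ jumps by $-rG'_s(\rho)<0$. Thus $\partial_1h(x,\cdot)$ is strictly decreasing, and integration gives (2).

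For (iii), let the first leg be the short one. A session lasts at most $B/r$. By (5), the right derivative of the cost in the common point is at most
$$B\max|\pi'|-\pi_{\min}|E'(\Delta_{n-1})|+\pi_{\max}|E'(\Delta_n)|.$$
This is negative for small $\delta_0$ by (A3). The other order is symmetric. ∎

### A.2 Proofs of Lemma 2 and Proposition 3

*Lemma 2.* Take a minimizer of type $(P,Q)=(kp,kq)$. List the numbers $x_n+i$, for $0\le n<Q$ and $i\in\mathbb Z$, in nondecreasing order as $X_j$, so that $X_{j+Q}=X_j+1$. The legs define a bijection $\sigma$ of $\mathbb Z$ with $\sigma(j+Q)=\sigma(j)+Q$ and mean displacement $P$.

Among such bijections with feasible legs and no greater cost, choose one minimizing $\sum_{j\bmod Q}(\sigma(j)-j)^2$. Suppose $i<j$ and $\sigma(i)>\sigma(j)$. Swapping the two images periodically lowers this sum and, by (2), does not raise the cost. So $\sigma$ is increasing, and therefore $\sigma(j)=j+P$.

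This bijection splits into $k$ timetables of type $(p,q)$, so $W(kp,kq)\ge kW(p,q)$. The reverse inequality is trivial. The case $k=1$ gives the ordered form. ∎

*Proposition 3.* We use an upper and a lower estimate.

**(U)** *Fix $R>0$ and a compact $J\subset I$. If $\omega\in J$, $k$ is large, and $|y-x-k\omega|\le R$, then some $k$-leg timetable from $x$ to $y$ costs at most $k\bar F(\omega)+C$.*

First let $\omega$ be rational. By averaging, some $k$ consecutive legs of an ordered minimizer cost at most $k\bar F(\omega)$. Shift them by whole days to start within 1 of $x$. Replace the first and last $k_0$ legs by equal legs that meet the prescribed endpoints. By (3), these have duration $\omega+O(1/k_0)$, so they are feasible for a suitable constant $k_0$.

Concatenating two such timetables into a periodic one and letting their lengths grow shows that $\bar F$ is convex on $\mathbb Q\cap I$. It therefore has a locally Lipschitz convex extension to $I$. Then (U) follows for irrational $\omega$ by approximation within $1/k$.

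**(L)** *If $-\lambda\in\partial\bar F(\omega)$, every finite timetable satisfies*
$$\ell_\lambda:=\sum_n\big[h(x_n,x_{n+1})+\lambda\Delta_n-\bar F(\omega)-\lambda\omega\big]\ge-C.$$

Indeed, a bounded number of legs with durations in $I$ closes the timetable into a periodic one, for which the sum is nonnegative.

For binding $\omega$, we may take $\lambda\ge0$. Fix the first leg of a trip and apply (U) with $x_{N-1}=\omega N-1$. By (A1), the last leg can be completed in time, so $\mathrm{OPT}\le N\bar F(\omega)+C$. By (L), every trip, timely or not, satisfies
$$\text{footprint}+\lambda(\text{arrival time}-\omega N)\ge N\bar F(\omega)-C.\tag{6}$$
This gives the matching lower bound. ∎

### A.3 Proof of Theorem 4

Call a bi-infinite timetable *minimal* if no feasible change of finitely many points lowers its cost. Periodic minimizers are minimal by Lemma 2.

Fix a compact $J\subset I$ and $0<\delta\le\delta_0$ with $J\subset[\Delta_-+2\delta,\Delta_+-2\delta]$. Call a leg *free* if its duration lies in $[\Delta_-+\delta,\Delta_+-\delta]$. Call a timetable *regular* if it has free legs arbitrarily far in both directions.

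In an ordered minimizer with pace in $J$, a run of non-free legs stays near one limit by Lemma 1(iii). By (3), its length is at most $1/\delta$. Hence these minimizers and their pointwise limits are regular.

**Lemma 9.** *(a) A regular minimal timetable has no $m_n\in\mathbb Z$.*

*(b) Two regular minimal timetables that agree on a left half-line are equal.*

*(c) Suppose periodic timetables with periods tending to infinity are within $o(1)$ per period of the minimum for their types. Then any regular pointwise limit of them is minimal.*

*Proof.* (a) Suppose $m_n\in\mathbb Z$. Take a block of points containing leg $n$ and bounded by free legs. It can be translated in either direction. By Lemma 1(i), the two directional derivatives of the cost have a negative sum. This contradicts minimality.

(b) By (a), the cost is differentiable at both timetables. The constraints are linear, so on any finite window there are multipliers with
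$$\partial_2h(x_{n-1},x_n)+\mu_{n-1}=-\partial_1h(x_n,x_{n+1})+\mu_n.\tag{7}$$
Here $\mu_n\ge0$ if $\Delta_n=\Delta_+$, $\mu_n\le0$ if $\Delta_n=\Delta_-$, and $\mu_n=0$ otherwise. By Lemma 1(ii), the right side is strictly increasing in $x_{n+1}$. So $(x_{n-1},x_n,\mu_{n-1})$ determines $(x_{n+1},\mu_n)$. Now induct from a common free leg.

(c) Suppose a finite change of the limit saves $\eta$. Enclose it between two free legs and paste the changed block into each period of the approximants. This is eventually feasible and saves $\eta-o(1)$, a contradiction. ∎

Suppose $\bar F$ is differentiable at $p/q$. Let $x^{k,\pm}$ be ordered minimizers of pace $(kp\pm1)/(kq)$, viewed as $kq$-periodic. Differentiability gives
$$W(kp+1,kq)+W(kp-1,kq)-W(2kp,2kq)\to0.\tag{8}$$
The sequence $m^{k,\pm}_{jq}-jp$ changes by $\pm1$ as $j$ increases by $k$, so it crosses an integer. After shifting indices and whole days, we may assume
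$$m^{k,+}_0\le0\le m^{k,+}_q-p,\qquad m^{k,-}_0\ge0\ge m^{k,-}_q-p.$$

Pass to subsequential limits $x^\pm$. By Lemma 9(c) and (a), they are minimal and satisfy these inequalities strictly. Hence $x^+_i<x^-_i$ for some $i\in\{0,1\}$, and $x^+_j>x^-_j$ for some $j\in\{q,q+1\}$. Since $q\ge2$, we have $i<j$. Along a further subsequence, some fixed $n\in[i,j)$ satisfies
$$x_n^{k,+}\le x_n^{k,-},\qquad x_{n+1}^{k,+}\ge x_{n+1}^{k,-}.$$

Form a timetable of type $(2kp,2kq)$ by using $x^{k,+}$ on the indices $(n-kq,n]$ and $x^{k,-}$ on $(n,n+kq]$. Up to whole days, its two joining legs are $(x_n^{k,+},x_{n+1}^{k,-})$ and $(x_n^{k,-},x_{n+1}^{k,+})$. By (2) and (8), it is feasible and within $o(1)$ of the minimum.

Its limit equals $x^+$ up to index $n$ and $x^-$ afterwards. This limit is minimal by Lemma 9(c), so it equals $x^+$ by Lemma 9(b). That contradicts $x_j^+>x_j^-$. Hence the plateau has positive length.

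For the second claim, take $\omega=p/q$ in (U) and (L). An optimal trip has $\ell_\lambda\le C$ by (U). Applying (L) to its suffixes shows that each prefix $x_1,\dots,x_n$ has $\ell_\lambda\le C$. For small $\eta$, both $\lambda\pm\eta$ lie in the plateau, so the prefix also satisfies
$$\ell_\lambda\pm\eta\,\big(x_n-x_1-(n-1)p/q\big)=\ell_{\lambda\pm\eta}\ge-C.$$
Since $x_1$ is bounded, the claim follows. ∎

### A.4 Estimates for a Weak Sun

Here $h=E(\Delta)+\varepsilon V$, where $V$ and $G_s$ are now defined as in (1) with $g$ in place of $\pi$. On each cell, $V$ is $C^{1,1}$, and it is $C^2$ off the curves $\|m\|+\rho=\frac12$. A segment meets each of these curves at most twice, because $\rho$ is strictly concave. On the curves we use either one-sided Hessian. Constants are uniform in $\varepsilon$ and in paces from a compact subset of $I$.

**Step 1: Speeds are nearly uniform.** Equalizing adjacent legs is always feasible. Since $E''>0$ and $V$ is Lipschitz, an ordered minimizer of pace $\omega$ satisfies
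$$|\Delta_n-\Delta_{n-1}|\le C\varepsilon.\tag{9}$$
Then (3) with $k=\lceil\varepsilon^{-1/2}\rceil$ gives $|\Delta_n-\omega|\le C\sqrt\varepsilon$. So the speed limits are inactive, and (7) holds with $\mu=0$.

**Step 2: Differences solve a linear equation.** Let $\varepsilon\to0$, and take two ordered minimizers whose paces tend to $\omega_0$. Call a run of legs *matched* if the two have the same $\lfloor m_n\rfloor$ along it.

On a matched run, average the Hessian of $h$ over the segment joining the two $n$-th legs. Write the resulting quadratic form as
$$a_n(\xi'-\xi)^2+\varepsilon b_n^-\xi^2+\varepsilon b_n^+\xi'^2.$$
Here $a_n\to E''(\omega_0)$ uniformly, and $b_n^\pm$ are bounded. Put $b_n=b_n^-+b_{n-1}^+$. Subtracting the two equations (7) shows that the difference $v$ of the minimizers satisfies
$$a_n(v_{n+1}-v_n)-a_{n-1}(v_n-v_{n-1})=\varepsilon b_nv_n.\tag{10}$$

The sum $b_n^-+b_n^+$ is the average over the segment of
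$$(\partial_1+\partial_2)^2V=r(g'(y)-g'(x))+u(m,\Delta),$$
where $u=-rG_s''(\|m\|+\rho)$ if $\|m\|+\rho<\frac12$, and $u=0$ otherwise. The first term telescopes along a timetable. The second has positive mean, because of the kink:
$$\int_0^1u(m,\omega_0)\,dm=2rG_s'(\rho)=\kappa(\omega_0).$$

Fix $L$. By Step 1, any $L$ consecutive midpoints of a convex combination of the minimizers have the form $m+j\omega_0+o(1)$. The function $u(\cdot,\omega_0)$ is piecewise $C^1$ with at most two jumps, with bounds uniform in $\omega_0$. Hence the averages of $b_n$ over $L$ consecutive indices have the following limit points.

- If $\omega_0$ has denominator $L$, they are $\kappa+O(1/L)$, by comparison with a Riemann sum.
- If $\omega_0$ is irrational, they tend to $\kappa$ as $L\to\infty$, by uniform equidistribution.

In both cases, at most two of the $L$ terms approach a jump, and they contribute $O(1/L)$. Choose $q_0$ so that the error in the first case is below $\kappa/2$ for $L>q_0$, for all $\omega_0\in[\Delta_-,\Delta_+]$.

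**Step 3: Scaling limit.** Put $t=\gamma(n-n_0)$ and normalize a nonzero solution of (10) by $|v_{n_0}|+|v_{n_0+1}-v_{n_0}|/\gamma=1$. The pair $\big(v_n,\ a_n(v_{n+1}-v_n)/\gamma\big)$ obeys a first-order linear recursion with step $\gamma$ and bounded coefficients.

Apply Gronwall's inequality and the Arzelà–Ascoli theorem on bounded $t$-intervals within the run. Along a subsequence, $\big(v_n,(v_{n+1}-v_n)/\gamma\big)$ converges uniformly to $(f,f')$, where
$$f''=bf,\qquad |f(0)|+|f'(0)|=1.$$
Here $b$ is a weak-* limit of $b_n/\kappa$. By Step 2, $b\ge\frac12$ unless $\omega_0$ has denominator at most $q_0$, and $b\equiv1$ if $\omega_0$ is irrational.

**Step 4: The gain from merging two periods.** For $P/Q$ with parents $p/q<p'/q'$ in $I$, define
$$\Gamma(q,q')=W(p,q)+W(p',q')-W(P,Q)\ge0.$$

**Lemma 10.** *(a) Let $J$ be as in Theorem 5. For small $\varepsilon$, large $Q$, and parents in $J$,*
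$$\Gamma(q,q')\le CQ^{-2}\big(1/q+1/q'+\varepsilon Q\big)e^{-\eta\sqrt\varepsilon Q}.$$

*(b) Let $\varepsilon\to0$, let $P/Q$ tend to an irrational in $I$, and let $\gamma q/2\to A$ and $\gamma q'/2\to A'$ in $(0,\infty)$. With $S=A+A'$,*
$$\Gamma(q,q')\sim\frac{E''\gamma^3}{16\sinh A\,\sinh A'\,\sinh S}.$$

*Proof.* Let $x,y,z$ be ordered minimizers of paces $p/q$, $p'/q'$, $P/Q$. Write $z_n=Z_{nP}$. The numbers $M_j=(Z_j+Z_{j+P})/2$ are nondecreasing and satisfy $M_{j+Q}=M_j+1$. By Lemma 9(a), none is an integer.

Reindex so that $M_{-1}<0<M_0$. Then leg $n$ of $z$ lies in cell $\lfloor nP/Q\rfloor$. Normalize $x$ and $y$ in the same way. All fractions strictly between the parents have denominator at least $Q$. Hence $z$ is matched with $x$ for $-q<n<Q$, and with $y$ for $-Q<n<q'$.

Since $qP-pQ=1$, the sequence
$$w_n=z_{n+q}-p-z_n=Z_{nP+1}-Z_{nP}$$
is nonnegative and $Q$-periodic, and it sums to 1 over a period. The two minimizers defining $w$ are matched for $-q<n<q'$, so $w$ solves (10) on that run.

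*(a)* Let $K=\lceil3/\gamma\rceil$. For small $\varepsilon$, we claim that within the run
$$w_n\le(w_{n-K}+w_{n+K})/4.$$
Otherwise, Step 3 gives $f\ge0$ with $f''\ge f/2$ and $f(-3)+f(3)\le4f(0)$. But $f(-3)+f(3)\ge2\cosh(3/\sqrt2)f(0)$, so $f(0)=0$. Nonnegativity then gives $f'(0)=0$, contradicting the normalization.

Iterate the claim $j=\lfloor Q/(4K)\rfloor$ times and sum over the middle third of the run. This yields an index $n$ with $w_n\le C2^{-j}/Q$.

Subtract from $z$ the $Q$-periodic piecewise linear sequence $\xi$ that equals $0$ at $n$ and $w_n$ at $n+q$. The result is feasible for large $Q$, and one period of it splits into periods of types $(p,q)$ and $(p',q')$. By (7), the first-order change in cost vanishes. Since the kinks are concave, the cost rises by at most
$$C\sum_k\big[(\xi_{k+1}-\xi_k)^2+\varepsilon\xi_k^2\big]\le Cw_n^2\,(1/q+1/q'+\varepsilon Q).$$
This proves (a).

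*(b)* Center the scaling at $n_0=\lfloor(q'-q)/2\rfloor$, so that the run for $w$ becomes $[-S,S]$. Since $w\ge0$ sums to 1, Step 3 shows that its normalizing factor has order $\gamma$. Hence $w/\gamma$ converges along subsequences to a solution of $f''=f$ with $\int_{-S}^Sf=1$.

By (9), the second differences of $w$ are $O(\varepsilon)$ everywhere. Periodicity therefore gives $f(-S)=f(S)$, and so
$$f(t)=C_0\cosh t,\qquad C_0=\frac1{2\sinh S}.$$

Let $v=z-x$ and $\tilde v=z-y$. They solve (10) on the scaled runs $[-S,S+2A]$ and $[-S-2A',S]$, and
$$v_{n+q}-v_n=w_n=\tilde v_{n-q'}-\tilde v_n.\tag{11}$$
Their normalizing factors are $O(\gamma)$. Otherwise, Step 3 and (11) would give a nonzero solution of $f''=f$ equal to a nontrivial translate of itself, which is impossible. Solving (11) in the limit gives
$$\frac v\gamma\to f_1=\frac{C_0\sinh(t-A)}{2\sinh A},\qquad\frac{\tilde v}\gamma\to f_2=-\frac{C_0\sinh(t+A')}{2\sinh A'}.$$

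Now $\Gamma$ is the cost of $y$ on $[n_0-q',n_0]$, plus that of $x$ on $[n_0,n_0+q]$, minus that of $z$ on both. We expand around $z$. Put $\Pi_n=-\partial_1h(z_n,z_{n+1})$, which is $Q$-periodic. By (7) and (11), the first-order terms sum to
$$(\Pi_{n_0}-\Pi_{n_0+q})(v_{n_0}-\tilde v_{n_0}).$$
The second factor is $O(\gamma)$. The first is $O(|w_{n_0+1}-w_{n_0}|+\varepsilon w_{n_0})=o(\gamma^2)$, because $f'(0)=0$. So these terms are $o(\gamma^3)$.

The integral remainders are half the quadratic forms of Step 2, averaged with weight $2(1-\theta)$ along each segment $\theta\in[0,1]$. The averaging argument of Step 2 applies unchanged to this weight. Using $\varepsilon\kappa=E''\gamma^2$, we obtain
$$\frac{\Gamma}{E''\gamma^3}\to\frac12\int_0^{2A}(f_1'^2+f_1^2)+\frac12\int_{-2A'}^0(f_2'^2+f_2^2)=\frac{\coth A+\coth A'}{16\sinh^2S}.\tag{12}$$
This is the stated formula. ∎

### A.5 Proofs of Theorems 5 and 6

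The chord of $\bar F$ between the parents has slope $\sigma=qW(p',q')-q'W(p,q)$. Inserting $P/Q$ splits it into chords of slopes $\sigma-q\Gamma(q,q')$ and $\sigma+q'\Gamma(q,q')$. Repeating the insertion toward either end gives
$$\bar F_+'(p/q)=\sigma-q\sum_{j\ge0}\Gamma(q,q'+jq),\qquad\bar F_-'(p'/q')=\sigma+q'\sum_{j\ge0}\Gamma(q+jq',q').\tag{13}$$

*Theorem 5.* Enlarge $J$ slightly and fix a small $\varepsilon$. The fractions of denominator at most $n$ cut $[0,1]$ into at most $n^2$ intervals. The endpoints of each are the parents of a fraction with $Q>n$.

For large $n$, consider such an interval meeting the original $J$. By (13) and Lemma 10(a), the prices whose optimal pace lies strictly inside it form an interval of length at most $C_\varepsilon e^{-\eta\sqrt\varepsilon n}$. So for every large $n$, the set in question is covered by $n^2$ exponentially short intervals. Its Hausdorff dimension is zero. ∎

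*Theorem 6(a).* Pass to a subsequence as in Lemma 10(b). Applying (13) on both sides of $P/Q$ shows that its plateau has length
$$Q\Big[\Gamma(q,q')-\sum_{j\ge0}\Gamma(Q,q'+jQ)-\sum_{j\ge0}\Gamma(q+jQ,Q)\Big].$$
Measure the terms in units of $E''\gamma^3/(16\sinh^2S)$. By (12), the first tends to $\coth A+\coth A'$. By Lemma 10(b), $\Gamma(Q,q'+jQ)$ tends to
$$\coth(A'+jS)-\coth(A'+(j+1)S).$$
Lemma 10(a) bounds this term by $Ce^{-\eta j}$, so the first series tends to $\coth A'-1$. Likewise, the second tends to $\coth A-1$. The bracket thus tends to 2, which gives (4).

*Theorem 6(b).* Let $J=\{\omega:-E'(\omega)\in\Lambda\}$, so that $\int_JE''=|\Lambda|$. Fix $0<x_1<x_2$ and $\delta>0$. Consider the fractions with $\gamma Q/2\in[x_1,x_2]$, and call one *good* if $q,q'\ge\delta/\sqrt\varepsilon$.

By (a), each irrational in $J$ has a neighborhood in which, for small $\varepsilon$, every good fraction has plateau length at least $1-\delta$ times the main term of (4). Otherwise, a sequence of counterexamples would contradict (a). Choose a finite union $U$ of compact intervals in the interior of $J$, covered by these neighborhoods, with $|J\setminus U|\le\delta$.

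The convex functions $\bar F$ converge uniformly to $E$. Hence, for small $\varepsilon$, the plateaus of fractions in $U$ lie in $\Lambda$.

The pair $(q,q')$ determines the fraction, so $O(\delta/\varepsilon)$ fractions are not good. Each has main term $O(\varepsilon)$. Coprime pairs $(P,Q)$ have density $1/\zeta(2)$ in the plane, where the area element is $Q\,dQ\,d\omega$. Summing (4) and substituting $x=\gamma Q/2$ gives
$$\liminf_{\varepsilon\to0}\Pr\big[\gamma Q/2\in[x_1,x_2]\big]\ge\frac{1-\delta}{|\Lambda|}\int_UE''\,d\omega\int_{x_1}^{x_2}\frac{x^2\,dx}{\zeta(2)\sinh^2x}-O(\delta).$$
Let $\delta\to0$. Since $\int_0^\infty x^2\sinh^{-2}x\,dx=\zeta(2)$, these lower bounds account for the whole mass. Convergence in distribution follows. ∎

### A.6 Proof of Proposition 7

For small $\varepsilon$, every $\omega\in J$ is binding. Take $-\lambda\in\partial\bar F(\omega)$. It suffices to prove (L) when waiting is allowed.

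Define $\omega_0$ by $E'(\omega_0)=-\lambda$. It stays in a compact subset of $I$, and $\bar F(\omega)+\lambda\omega=E(\omega_0)+\lambda\omega_0+O(\varepsilon)$.

A leg with waiting and duration $\Delta\le\Delta_+$ buys more than $E(\Delta)$. Shortening its two charging intervals gives a leg without waiting, so it costs at least $h$. Any sequence of legs with durations at most $\Delta_+$ can be closed periodically by $\lceil\varepsilon^{-1/2}\rceil$ legs of duration $\omega_0+O(\sqrt\varepsilon)$. Each added leg contributes $O(\varepsilon)$ to $\ell_\lambda$. So the sequence has $\ell_\lambda\ge-C\sqrt\varepsilon$.

A leg with $\Delta>\Delta_+$ contributes at least
$$E(\Delta_+)+\lambda\Delta_+-E(\omega_0)-\lambda\omega_0-C\varepsilon\ge\eta.$$
Cutting a trip at these long legs proves (L) once $C\sqrt\varepsilon\le\eta$. ∎

### A.7 Proof of Theorem 8

The bound for $D_{\rm deadline}$ follows from (6) and Proposition 3. Since $D_{\rm stage}\ge0$, the stage-wise gap is $O(N)$. It remains to bound that gap from below.

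Let $\varphi(e)=rG_{e/r}(0)$ be the footprint of buying $e$ in a session centered at noon. It is convex and increasing on $[0,B]$, because $\varphi'(e)=\pi(e/(2r))$.

*Upper bound on the dual.* Take the plan that drives each leg at pace $\omega$ and refills at each stop. Replace each variable $\tau_i$ by a random variable with the same mean, supported on the two neighboring values that center its session at noon. This respects $\tau_i\in[0,T]$ for all but $O(1)$ stops, which we leave unchanged.

The stage constraints are linear in $\tau$, so they still hold in expectation. Taking the expectation of the Lagrangian, for any nonnegative multipliers, gives
$$D_{\rm stage}\le N\varphi(E(\omega))+O(1).$$

*Lower bound on the primal.* In any feasible trip, with or without waiting, each intermediate stop buys $e_i\in[2c(t^{ub})-B,\,B]$, and $\sum e_i\ge\sum c(t_i)-B$. The deadline then gives $\sum\Delta(t_i)\le\omega N+O(1)$. Applying Jensen's inequality to $E$ and then to $\varphi$ yields
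$$\sum_i\varphi(e_i)\ge N\varphi(E(\omega))-O(1).$$

Session centers are at least $t^{lb}$ apart, so at most $\omega N+2$ of them lie within $t^{lb}/3$ of a noon. By compactness and the strict monotonicity of $G$, every other session emits at least $\varphi(e_i)+\eta$. Therefore
$$\mathrm{OPT}-D_{\rm stage}\ge\eta(1-\omega)N-O(1).\qquad∎$$
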